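\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tri}{\triangleq}

\begin{document}

\title{Continuous-Time Linear-Quadratic-Gaussian Teams without Person-by-Person Optimal Strategies, via a Balance Law for Signalling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we construct a continuous-time Linear-Quadratic-Gaussian (LQG) team which has no Person-by-Person (PbP) optimal strategy, whether linear, nonlinear, randomized or correlated. The team has two members, unbounded scalar actions, constant coefficients and unit control weights. Each member always has a best response, and the Hamiltonian is jointly convex. Nevertheless, the Hamiltonian system of the decentralized maximum principle has no solution.

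The example belongs to a class of teams in which transmitters, who obtain all their information at the start, signal without feedback over a white Gaussian noise channel. The pay-off is weighted transmitted energy plus the running squared error of a receiver. For this class we derive a balance law for solutions of the Hamiltonian system. It implies that, if actions are unconstrained and the weight on power is nondecreasing in time, silence is the only PbP optimal strategy, for every message distribution with finite moments of all orders. Silence can be worse than the team infimum by an arbitrarily large factor. On long enough horizons, a suitable small cross term in the pay-off removes it and leaves no solution.

In addition, we show by examples that the bounds on the actions, the length of the horizon and the monotonicity of the weight all matter. The results show that compactness of the action spaces in the existence theory of Charalambous and Ahmed cannot be replaced by coercivity, even for PbP optimality of LQG teams. They also show that convexity of the Hamiltonian does not make a PbP optimal strategy team optimal, even when it is the only one.
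\end{abstract}

\section{Introduction}

A team consists of several Decision Makers (DMs) who minimize one pay-off using different information. Its strategy is called Person-by-Person (PbP) optimal if no member can lower the pay-off by deviating alone. Every team optimal strategy has this property, so the usual way to solve a team problem is to find the PbP optimal strategies first. For strictly convex Linear-Quadratic-Gaussian (LQG) teams with static or partially nested information, this yields the team optimum \cite{radner,ho-chu}. For nonclassical information structures it need not \cite{wit68}, but one still expects that there are candidates to examine.

In discrete time this expectation is well founded. Witsenhausen proved that his counterexample has an optimal strategy \cite{wit68}. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{gupta} used the static reduction of \cite{wit88} to extend existence to a large class of LQG teams with unbounded actions. Discrete-time teams whose infimum is not attained are known (see \cite[p.~90]{yuksel-basar} and \cite{you-zhang}), but those results are stated for team optimality.

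In continuous time, Charalambous and Ahmed \cite{CA} developed a theory based on Girsanov's theorem, in which observations may depend on the actions. For compact action spaces they state that team and PbP optimal relaxed strategies exist \cite[Theorem~2]{CA}, that these solve a Hamiltonian system, and that every solution is team optimal when the Hamiltonian and the terminal pay-off are convex \cite[Theorems~5 and~6]{CA}. The later existence results of Pradhan and Y\"uksel \cite{pradhan} also assume compact action spaces. In view of \cite{gupta}, it is natural to ask whether quadratic control costs can take the place of compactness.

We show that they cannot. Consider the system
\begin{gather}
\dot x_1=0,\qquad \dot x_2=x_1,\qquad x(0)=(\theta,0),\qquad \theta\sim N(0,1), \label{ex1}\\
dy(t)=\big(\eps x_2(t)+w_t\big)dt+dB(t),\qquad
J=\E\int_0^4\Big\{w_t^2+\big(v_t-x_1(t)\big)^2\Big\}dt. \label{ex2}
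\end{gather}
A particle leaves the origin with random velocity. One DM observes only a weak position sensor $y$ and chooses the velocity estimate $v$. The other knows the state and adds a signal $w$ to the sensor. We prove that for $0<\eps\le10^{-6}$ this team has no PbP optimal strategy. That its infimum might fail to be attained is not surprising, since the team gains by sending a short pulse early. The point is that no inefficient convention, however nonlinear, is self-enforcing either.

The closest earlier results concern signalling games. The uninformative, or ``babbling'', equilibrium goes back to Crawford and Sobel \cite{crawford}. For one use of a Gaussian channel, Sar{\i}ta\c{s}, Y\"uksel and Gezici \cite[Theorem~4.1]{saritas} show that an informative affine equilibrium exists whenever the price of power is positive and below the ratio of message variance to noise variance. In our setting no constant price supports an informative equilibrium. Back, Cao and Willard \cite{back} found a continuous-time trading model without a linear equilibrium, in which informed traders compete with one another. Here the members have a common pay-off, and all measurable strategies are allowed. We know of no earlier LQG team with positive definite control weights and no PbP optimal strategy.

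Our results concern transmitters who receive all their information at time $0$ and signal, without feedback, to a receiver who estimates a random vector $\theta$ with finite moments of all orders:
\begin{gather}
dy(t)=Hu_t\,dt+dB(t),\qquad y(0)=0, \label{obs}\\
J(u,v)=\E\int_0^T\Big\{r(t)\,|u_t-b(t)\theta|^2+|\theta-v_t|^2\Big\}dt. \label{cost}
\end{gather}
The substitution $u_t=w_t+\eps t\theta$ puts (\ref{ex1}), (\ref{ex2}) in this form. The main results are the following.

\medskip
{\bf (1)} We derive a balance law for PbP optimal strategies (Theorem~\ref{t-balance}). For $b=0$ it says that the mean square error $P(t)$ satisfies
\[
P'(t)=r'(t)\,\E|u_t|^2
\]
at almost every time at which no action constraint is active. At such times the receiver can learn only while the price of power is falling.

{\bf (2)} If $b=0$, $r$ is nondecreasing and the actions are unconstrained, we show that silence is the only PbP optimal strategy (Theorem~\ref{t-silence}). The number of transmitters and the joint law of their information are arbitrary.

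{\bf (3)} For one unconstrained scalar transmitter and an initially uninformed receiver, we show that no PbP optimal strategy exists if $r=1$, the horizon exceeds an explicit threshold, and $b$ is a small nonzero multiple of a suitable function vanishing at $0$ (Theorem~\ref{t-none}).

{\bf (4)} We show that these conclusions can fail if the actions are bounded or sampled, if the horizon does not exceed the threshold, if $b(0)\neq0$, or if $r$ is allowed to decrease (Theorem~\ref{t-exist}).

\medskip
Our approach is to express the adjoint process through conditional covariances of the nonlinear filter. For this we use Gaussian integration by parts \cite{stein} and the formula for the derivative of a conditional mean in Gaussian noise \cite{hatsell}. The optimality conditions at two times $s$ and $t$ then give two expressions for the same number $\E\la u_s,u_t\ra$, and their difference yields the balance law. The law plays the part of Pohozaev's identity \cite{pohozaev} in elliptic equations, and its derivation needs no regularity of the strategies in time.

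The rest of the paper proceeds as follows. In Section~\ref{s-form}, we formulate the team problem and relate it to the model of \cite{CA}. In Section~\ref{s-opt}, we derive the optimality conditions and the balance law. In Section~\ref{s-non}, we prove the nonexistence results. In Section~\ref{s-exist}, we give conditions which restore existence. Section~\ref{s-con} lists open questions.

\section{Dynamic Team Problem of Signalling over a White Noise Channel}
\label{s-form}

In this section, we define the admissible strategies, verify that best responses exist, and embed the problem in the model with noisy information structures of \cite{CA}. We write $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean inner product and norm of vectors and matrices, $^*$ for the transpose, and $\|\cdot\|$ for the norm of $L^2[0,T]$. All $\sigma$-algebras are completed. DMs $1,\ldots,N-1$ are transmitters and DM $N$ is the receiver.

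\begin{assumptions}[Main assumptions]\label{a-main}\mbox{}
\begin{description}
\item[(A1)] The message $\theta\in\R^n$ has finite moments of all orders. The initial information $Z^i$ of DM $i$ takes values in a standard Borel space. The joint law of $(\theta,Z^1,\ldots,Z^N)$ is otherwise arbitrary.
\item[(A2)] $B$ is a standard $k$-dimensional Brownian motion independent of $\F_0\tri\sigma(\theta,Z^1,\ldots,Z^N)$.
\item[(A3)] For $i<N$, the action space $\A^i\subseteq\R^{d_i}$ is closed, convex and contains $0$.
\item[(A4)] With $d\tri\sum_{i<N}d_i$, we have $H\in\R^{k\times d}$, $b\in C^1([0,T],\R^{d\times n})$ and $r\in C^1([0,T],(0,\infty))$.
\end{description}
\end{assumptions}

These assumptions are in force throughout.

\begin{definition}[Admissible Strategies]
A strategy of transmitter $i$ is an $\A^i$-valued Borel function $u^i_t$ of $(t,Z^i)$ with $\E\|u^i\|^2<\infty$. We write $u=(u^1,\ldots,u^{N-1})\in\R^d$. A strategy of the receiver is an $\R^n$-valued progressively measurable functional $v_t$ of $(Z^N,\{y(s):s\le t\})$.
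\end{definition}

\begin{problem}[PbP Optimality]\label{p-pbp}
Find admissible strategies $(u^1,\ldots,u^{N-1},v)$ such that the pay-off (\ref{cost}), subject to (\ref{obs}), cannot be lowered by replacing one of them.
\end{problem}

We identify strategies whose actions agree $dt\times d\mathbb P$-almost everywhere.

\begin{remark}[Randomized, Correlated and Relaxed Strategies]\label{r-rand}
Suppose that at time $0$ a mediator draws $(R^1,\ldots,R^N)$, independently of the other primitive variables, and reveals $R^i$ to DM $i$. Replacing $Z^i$ by $(Z^i,R^i)$ gives another instance of Problem~\ref{p-pbp}. Private randomization, common randomization and correlated equilibria are therefore included.

Relaxed strategies in the sense of \cite{CA} give nothing more. Replacing a measure-valued action by its mean leaves (\ref{obs}) unchanged and lowers (\ref{cost}) by a weighted variance. Hence PbP optimal relaxed strategies with finite pay-off are Dirac measures.
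\end{remark}

\subsection{Existence of Best Responses}

The next lemma shows that the failure of existence is not caused by the optimization problem of any single member.

\begin{lemma}[Best Responses]\label{l-br}
Whatever admissible strategies the other members use, each member has an admissible strategy which minimizes $J$.
\end{lemma}

\begin{proof}
For the receiver, the conditional mean of $\theta$ is a minimizer. Consider transmitter $i$. We may assume that one of its strategies has finite pay-off.

For $z\in L^2([0,T],\R^k)$ let $\mathcal E(z)\tri\exp\{\int_0^T\la z,dB\ra-\frac12\|z\|^2\}$. If $z_j\to z$ weakly, then $\mathcal E(z_j)$ is bounded in $L^2(\Omega)$, and
\[
\E[\mathcal E(z_j)\mathcal E(\varphi)]=\exp\int_0^T\la z_j,\varphi\ra dt\longrightarrow\E[\mathcal E(z)\mathcal E(\varphi)]
\]
for every $\varphi$. The variables $\mathcal E(\varphi)$ span a dense subspace of the square integrable functionals of $B$, so $\mathcal E(z_j)\to\mathcal E(z)$ weakly. By the Cameron--Martin formula, $z\mapsto\E\,\Psi(B+\int_0^\cdot z\,dt)$ is weakly sequentially continuous for bounded Borel $\Psi$. It is therefore weakly sequentially lower semicontinuous for Borel $\Psi\ge0$.

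Let $\Phi(\zeta,w)$ be the conditional pay-off given $Z^i=\zeta$ when DM $i$ plays the deterministic path $w$. This function is Borel. By Fatou's lemma it is weakly sequentially lower semicontinuous in $w$, and for almost every $\zeta$ it tends to infinity with $\|w\|$. Hence it attains its minimum on the closed convex set of $\A^i$-valued paths in $L^2$.

A Borel function has a universally measurable minimizing selector on the set where its infimum is attained \cite[Proposition~7.50]{bertsekas}. This selector agrees almost surely with a Borel one. It minimizes $J$, and it has finite energy because its pay-off is finite.
\end{proof}

\subsection{Decentralized Noisy Information Structures}

In \cite{CA} every member learns only through a noisy sensor. To obtain a problem of that form, we add a sensing period and work on the interval $[-1,T]$. Let $B^1,B^2$ be independent Brownian motions, independent of the constant scalar state $x(t)=\theta$, and let
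\begin{gather}
dy^1(t)=\lambda x(t)1_{\{t<0\}}dt+dB^1(t),\qquad dy^2(t)=u_t1_{\{t\ge0\}}dt+dB^2(t), \label{n-obs}\\
J=\E\int_{-1}^0\big(u_t^2+v_t^2\big)dt+\E\int_0^T\Big\{\big(u_t-b(t)x(t)\big)^2+\big(v_t-x(t)\big)^2\Big\}dt. \label{n-cost}
\end{gather}
Here $y^i(-1)=0$, $u$ is a progressively measurable functional of $y^1$ with values in $\A^1$ and finite expected energy, and $v$ is a progressively measurable functional of $y^2$.

\begin{lemma}[Reduction to Problem~\ref{p-pbp}]\label{l-embed}
A PbP optimal pair for (\ref{n-obs}), (\ref{n-cost}) vanishes on $[-1,0)$. Its restriction to $[0,T]$ solves Problem~\ref{p-pbp} with $N=2$, $H=r=1$, $Z^1=y^1|_{[-1,T]}$ and $Z^2=y^2|_{[-1,0]}$.
\end{lemma}

\begin{proof}
Actions before time $0$ are costly and affect no observation, so they vanish. With $y=y^2-y^2(0)$, the receiver has the same strategies in both problems.

The transmitter has more strategies in Problem~\ref{p-pbp}, since it knows in advance the increments $W$ of $y^1$ on $[0,T]$. But $W$ is independent of $(\theta,y^1|_{[-1,0]},B^2)$. The pay-off of any deviation is therefore an average of the pay-offs of the deviations obtained by freezing $W$. Almost all of these are admissible for (\ref{n-obs}), (\ref{n-cost}), and none of them is profitable.
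\end{proof}

\section{PbP Optimality Conditions and the Balance Law}
\label{s-opt}

In this section, we derive the Hamiltonian system directly, since the action spaces need not be compact. We then identify its adjoint process and obtain the balance law.

\subsection{The Hamiltonian System}

Given $u$, define
\[
\G_t\tri\sigma\big(Z^N,\,y(s):s\le t\big),\qquad m_t\tri\E[\theta\mid\G_t],\qquad P(t)\tri\E|\theta-m_t|^2 .
\]
The martingale representation theorem in the filtration generated by $\F_0$ and $B$ defines the adjoint process $q$ through
\begin{equation}
C\tri\int_0^T|\theta-m_t|^2dt=\E[C\mid\F_0]+\int_0^T\la q_t,dB(t)\ra. \label{adj}
\end{equation}
For a constant state, the Hamiltonian of \cite[Section~4.2]{CA} is
\[
\mathbb H(t,\theta,q,u,v)=r(t)|u-b(t)\theta|^2+|\theta-v|^2+\la q,Hu\ra,
\]
and $q$ is the process called $q_{11}$ there. The function $\mathbb H$ is jointly convex in $(\theta,u,v)$ for every $q$. The Hamiltonian system requires each member to minimize the conditional expectation of $\mathbb H$ given its information. Carrying out these minimizations gives the following definition.

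\begin{definition}[Extremals]
An admissible $(u,v)$ is an extremal, that is, a solution of the Hamiltonian system, if for almost every $t$, almost surely, $v_t=m_t$ and
\begin{equation}
u^i_t=\operatorname{Proj}_{\A^i}\E\Big[\Big(b(t)\theta-\frac{H^*q_t}{2r(t)}\Big)^i\,\Big|\,Z^i\Big],\qquad i<N. \label{proj}
\end{equation}
\end{definition}

\begin{lemma}[Necessary Conditions]\label{l-nec}
Every PbP optimal strategy is an extremal. For every extremal, $\|u\|$ has finite moments of all orders.
\end{lemma}

\begin{proof}
The conditional mean is the unique best response of the receiver, so $v=m$. Fix $i<N$, an admissible $w^i$ and $K>0$. Let $\varphi$ have $i$th block $(w^i-u^i)1_{\{\|w^i-u^i\|\le K\}}$ and all other blocks zero. Then $u+\eta\varphi$ is admissible for $\eta\in[0,1]$.

Conditionally on $\F_0$, this deviation is a deterministic shift of $y$. With the receiver's functional held fixed, the expected estimation cost becomes $\E[C\,\mathcal E(\eta H\varphi)]$. Since $C\in L^2$ and $\|\varphi\|\le K$, we may differentiate at $\eta=0$. Using (\ref{adj}), we obtain
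\[
\E\int_0^T\big\la 2r(t)(u_t-b(t)\theta)+H^*q_t,\ \varphi_t\big\ra dt\ge0 .
\]
Let $K\to\infty$ and condition on $Z^i$. The result is the variational inequality which characterizes the projection (\ref{proj}).

By (A1), $C$ has all moments, and by the Burkholder--Davis--Gundy inequality so does $\|q\|$. Since $0\in\A^i$, the projection does not increase the norm. The second assertion follows from (\ref{proj}) and the conditional Jensen inequality in $L^2[0,T]$.
\end{proof}

\subsection{Representation of the Adjoint Process}

Fix an extremal and put $z_t\tri Hu_t$. Since $z$ is $\F_0$-measurable and $\|z\|<\infty$, there is an equivalent measure under which $y$ is a Brownian motion independent of $\F_0$. Hence the filtration $\{\G_t\}$ is left and right continuous, and $m$ has a continuous version. By Doob's inequality,
\[
\rho\tri1+|\theta|+\sup_{t\le T}|m_t|
\]
has all moments. For a random vector $\zeta\in\R^k$ with $\E|\rho\zeta|^2<\infty$, define the conditional covariance
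\[
c_\tau[\zeta]\tri\E\big[(\theta-m_\tau)\zeta^*\mid\G_\tau\big].
\]
By dominated convergence and continuity of the filtration, $\tau\mapsto c_\tau[\zeta]$ belongs to the Banach space $\X\tri C([0,T],L^2(\Omega,\R^{n\times k}))$. Its norm there is at most $(\E|\rho\zeta|^2)^{1/2}$. Lemma~\ref{l-nec} gives $\E[\rho^2\|z\|^2]<\infty$. Writing $c_\tau(s)\tri c_\tau[z_s]$, we conclude that
\begin{equation}
s\longmapsto c(s)\tri c_\cdot(s)\quad\mbox{belongs to}\quad L^2([0,T],\X). \label{creg}
\end{equation}
Note that $c_\tau(s)$ is defined for $s>\tau$ as well.

We use the filtering equation of \cite{FKK}, conditionally on $Z^N$. Since $\E[\rho^2\|z\|^2]<\infty$, it states that $m_t=m_0+\int_0^tc_s(s)\,d\nu_s$, where the innovation $\nu_t=y(t)-\int_0^t\E[z_s\mid\G_s]ds$ is a standard Brownian motion. Thus $P$ is absolutely continuous, and
\begin{equation}
P'(t)=-\E|c_t(t)|^2\le0 . \label{Pprime}
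\end{equation}

\begin{lemma}[Adjoint Process]\label{l-adj}
For all $t$ outside a null set, and every $\F_0$-measurable $\zeta\in\R^k$ with $\E|\rho\zeta|^2<\infty$,
\begin{equation}
\E\la q_t,\zeta\ra=-2\int_t^T\E\big\la c_\tau(t),c_\tau[\zeta]\big\ra d\tau. \label{qrep}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau\in(0,T]$. We first show that, for deterministic $\varphi\in L^2([0,T],\R^k)$,
\begin{equation}
\E\Big[|\theta-m_\tau|^2\int_0^T\la\varphi,dB\ra\,\Big|\,\F_0\Big]
=-2\,\E\Big[\Big\la\theta-m_\tau,\int_0^\tau c_\tau(t)\varphi(t)dt\Big\ra\,\Big|\,\F_0\Big]. \label{ibp}
\end{equation}
Both sides are linear in $\varphi$, and both vanish if $\varphi$ is supported in $(\tau,T]$. We may therefore take $\varphi=e_1$, where $\{e_j\}$ is an orthonormal basis of $L^2([0,\tau],\R^k)$. Write
\[
Y_j\tri\int_0^\tau\la e_j,dy\ra=z^{(j)}+\xi_j,\qquad z^{(j)}\tri\int_0^\tau\la e_j,z_t\ra dt .
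\]
The $\xi_j$ are independent standard normal variables, independent of $\F_0$. Let $Y'\tri(Z^N,Y_2,Y_3,\ldots)$. Then $\G_\tau=\sigma(Y_1,Y')$, and $\xi_1$ is independent of $\F_0\vee\sigma(Y')$.

Let $\mu(dx,dw)$ be the conditional law of $(\theta,z^{(1)})$ given $Y'$. Bayes' formula gives $m_\tau=S(Y_1)$, where
\[
S(\eta)\tri\frac{\int x\,e^{-(\eta-w)^2/2}\mu(dx,dw)}{\int e^{-(\eta-w)^2/2}\mu(dx,dw)} .
\]
The Gaussian kernel has a bounded continuous derivative, and $\int|x|\,d\mu<\infty$ almost surely. Hence $S$ is continuously differentiable, and differentiation gives
\[
S'(Y_1)=\E\big[(\theta-m_\tau)z^{(1)}\mid\G_\tau\big]=\int_0^\tau c_\tau(t)\varphi(t)dt .
\]
Condition on $\F_0\vee\sigma(Y')$ and put $f(\xi)\tri|\theta-S(z^{(1)}+\xi)|^2$. This function is continuously differentiable, and $f'(\xi_1)=-2\la\theta-m_\tau,S'(Y_1)\ra$ is integrable. The Gaussian integration by parts formula $\E[\xi_1f(\xi_1)]=\E f'(\xi_1)$ therefore holds conditionally. This proves (\ref{ibp}).

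Now integrate (\ref{ibp}) over $\tau$. By (\ref{adj}), the left side becomes $\int_0^T\la\E[q_t\mid\F_0],\varphi(t)\ra dt$. Apply Fubini's theorem on the right, and let $\varphi$ range over a countable dense set. For almost every $t$ we obtain
\[
\E[q_t\mid\F_0]=-2\int_t^T\E\big[c_\tau(t)^*(\theta-m_\tau)\mid\F_0\big]d\tau\qquad\mbox{almost surely.}
\]
Take the inner product with $\zeta$, and then expectations. This is legitimate because $c(t)\in\X$ and $\rho\zeta\in L^2$. Finally, $c_\tau(t)$ is $\G_\tau$-measurable, so
\[
\E\big\la c_\tau(t)^*(\theta-m_\tau),\zeta\big\ra=\E\big\la c_\tau(t),(\theta-m_\tau)\zeta^*\big\ra=\E\big\la c_\tau(t),c_\tau[\zeta]\big\ra .\qedhere
\]
\end{proof}

\subsection{The Balance Law}

Define the set of times at which no action constraint is active by
\[
\T\tri\big\{t\in[0,T]:\ u^i_t\in\operatorname{int}\A^i\mbox{ almost surely, for every }i<N\big\}.
\]
If $\A^i=\R^{d_i}$ for all $i<N$, then $\T=[0,T]$.

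\begin{theorem}[Balance Law]\label{t-balance}
Every extremal has the following properties.
\begin{description}
\item[(1)] If $b=0$, then $P'(t)=r'(t)\,\E|u_t|^2$ for almost every $t\in\T$.
\item[(2)] If $\T$ has full measure, then $F(t)\tri r(t)\E\la u_t,b(t)\theta\ra$ agrees almost everywhere with an absolutely continuous function on $[0,T]$, and
\begin{equation}
F'(t)=P'(t)-r'(t)\,\E|u_t|^2+2\,\E\big\la u_t,(rb)'(t)\theta\big\ra. \label{balance}
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
Discard the null set of times at which (\ref{proj}) or (\ref{qrep}) fails, or at which $\E|\rho u_t|^2=\infty$. A projection which lies in the interior of $\A^i$ equals the point being projected. Hence, for $t\in\T$,
\[
\E\big[\big(2r(t)(u_t-b(t)\theta)+H^*q_t\big)^i\mid Z^i\big]=0,\qquad i<N.
\]
The action $u^i_s$ is $Z^i$-measurable for every $s$, whether earlier or later than $t$. Take the inner product with it, sum over $i$, and apply Lemma~\ref{l-adj} with $\zeta=z_s$. This gives
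\begin{equation}
r(t)\,\E\la u_s,u_t-b(t)\theta\ra=\int_t^T\Gamma_\tau(s,t)d\tau,\qquad
\Gamma_\tau(s,t)\tri\E\la c_\tau(s),c_\tau(t)\ra. \label{twotime}
\end{equation}
The kernel $\Gamma_\tau$ is symmetric. Let $s<t$ both belong to $\T$, and subtract (\ref{twotime}) from the same identity with $s$ and $t$ exchanged. With $\hat b\tri rb$, the result is
\[
-\big(r(t)-r(s)\big)\E\la u_s,u_t\ra+\E\la u_s,\hat b(t)\theta\ra-\E\la u_t,\hat b(s)\theta\ra=\int_s^t\Gamma_\tau(s,t)d\tau .
\]
Equivalently,
\begin{equation}
\begin{split}
F(t)-F(s)={}&-\int_s^t\Gamma_\tau(s,t)d\tau-\big(r(t)-r(s)\big)\E\la u_s,u_t\ra\\
&+\E\big\la u_s+u_t,(\hat b(t)-\hat b(s))\theta\big\ra .
\end{split}\label{diff}
\end{equation}

Let $D_\eta(s)$ be the right side of (\ref{diff}) at $t=s+\eta$, divided by $\eta$. It is defined for almost every $s\in[0,T-\eta]$. Let $D\in L^1[0,T]$ be the right side of (\ref{balance}). We claim that $D_\eta\to D$ in $L^1[0,T']$ as $\eta\downarrow0$, for each $T'<T$.

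For the last two terms of (\ref{diff}), this follows from $r,\hat b\in C^1$ and continuity of translations in $L^2([0,T],L^2(\Omega))$. For the first term we have
\begin{align*}
\Big|\frac1\eta\int_s^{s+\eta}\Gamma_\tau(s,s+\eta)d\tau-\E|c_s(s)|^2\Big|
\le{}&\|c(s)\|_\X\,\|c(s+\eta)-c(s)\|_\X\\
&+\sup_{s\le\tau\le s+\eta}\Big|\E|c_\tau(s)|^2-\E|c_s(s)|^2\Big| .
\end{align*}
The product tends to zero in $L^1$, by (\ref{creg}) and continuity of translations. The supremum tends to zero for almost every $s$ because $c(s)\in\X$, and it is bounded by the integrable function $\|c(s)\|_\X^2$. Together with (\ref{Pprime}), this proves the claim.

{\bf (1)} Here $F=0$, so $1_\T(s)1_\T(s+\eta)D_\eta(s)=0$ almost everywhere. Since $1_\T(\cdot+\eta)\to1_\T$ in measure, we get $1_\T D=0$.

{\bf (2)} Here $D_\eta$ is the difference quotient of $F$ almost everywhere. Hence the distributional derivative of $F$ on $(0,T)$ is the integrable function $D$.
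\end{proof}

\section{Nonexistence of PbP Optimal Strategies}
\label{s-non}

In this section, we first exclude informative strategies when $b=0$, and then exclude all strategies for suitable $b\ne0$.

\subsection{Pure Signalling}

We call $u=0$, $v_t=\E[\theta\mid Z^N]$ the silent strategy.

\begin{theorem}[Silence Is the Only PbP Optimal Strategy]\label{t-silence}
Suppose $b=0$ and $r$ is nondecreasing.
\begin{description}
\item[(1)] For every extremal, at almost every time with $P'(t)<0$, some transmitter is on the boundary of its action space with positive probability.
\item[(2)] If $\A^i=\R^{d_i}$ for all $i<N$, then the silent strategy is the only extremal and the only PbP optimal strategy.
\end{description}
\end{theorem}

\begin{proof}
{\bf (1)} Theorem~\ref{t-balance} gives $P'\ge0$ almost everywhere on $\T$.

{\bf (2)} By (1) and (\ref{Pprime}), $P$ is constant, so $m_t=m_0$ for all $t$. Then $C$ is $\F_0$-measurable, $q=0$, and (\ref{proj}) gives $u=0$. Conversely, $u=0$ is optimal against a receiver who ignores $y$, and $m_0$ is optimal against $u=0$. So the silent strategy is PbP optimal, and by Lemma~\ref{l-nec} there is no other.
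\end{proof}

\subsection{Hamiltonian Systems without Solutions}

We need the following additional conditions.

\begin{assumptions}\label{a-scalar}\mbox{}
\begin{description}
\item[(B1)] $N=2$, $n=k=d=1$, $H=1$ and $r=1$.
\item[(B2)] $\E[\theta\mid Z^2]=0$.
\item[(B3)] $\kappa T>1$, where $\hat\theta\tri\E[\theta\mid Z^1]$ and $\kappa\tri\E\hat\theta^2$.
\item[(B4)] $b=\eps\beta$, where $\beta\in C^1[0,T]$, $\beta(0)=0$, and $\beta$ has no zero in $[T-1/\kappa,T]$.
\end{description}
\end{assumptions}

\begin{theorem}[Nonexistence]\label{t-none}
Suppose Assumptions~\ref{a-scalar} hold. There is an $\eps_0>0$, depending only on $T$, $\kappa$, $\beta$ and $\E\theta^6$, such that for $0<|\eps|<\eps_0$ no extremal has $\T$ of full measure.

In particular, if $\A^1=\R$ and $0<|\eps|<\eps_0$, then the Hamiltonian system has no solution and there is no PbP optimal strategy.
\end{theorem}

\begin{proof}
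Let $0<|\eps|\le1$, and consider an extremal for which $\T$ has full measure. Define
\[
a(t)\tri\E[\theta u_t],\quad \gamma(t)\tri-P'(t),\quad \upsilon(t)\tri(\E u_t^2)^{1/2},\quad U\tri\|\upsilon\|,\quad \delta\tri\E m_T^2 .
\]
Then $a\in L^2[0,T]$. By (B2), $m_0=0$ and $\delta=\int_0^T\gamma\,dt$. By Theorem~\ref{t-balance}, the absolutely continuous version $F$ of $ab$ satisfies
\begin{equation}
F'=2ab'-\gamma. \label{Fode}
\end{equation}

{\it Step 1: Boundary values.} For almost every $t$ we have $|F(t)|\le t\,|a(t)|\sup|b'|$. Since $a$ is square integrable and $1/t$ is not, $F(0)=0$.

Next, (\ref{proj}) reads
\begin{equation}
u_t=b(t)\hat\theta-\tfrac12\E[q_t\mid Z^1]. \label{uscalar}
\end{equation}
Since $a(t)=\E[\hat\theta u_t]$, Lemma~\ref{l-adj} with $\zeta=\hat\theta$ gives
\[
|a(t)-\kappa b(t)|=\tfrac12\big|\E[\hat\theta q_t]\big|\le(T-t)\,\|c(t)\|_\X\,\|c_\cdot[\hat\theta]\|_\X .
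\]
The function $\|c(t)\|_\X$ is square integrable, so the same reasoning yields $F(T)=\kappa b(T)^2$. Integrating (\ref{Fode}), we obtain
\begin{equation}
\delta=2\int_0^Tab'\,dt-\kappa b(T)^2\le2|\eps|\,\|\beta'\|\,\|a\|. \label{delta1}
\end{equation}

{\it Step 2: The extremal is small.} We have $\E c_t(t)=a(t)-\E[m_tu_t]$. Moreover $|\E c_t(t)|\le\sqrt{\gamma(t)}$ by (\ref{Pprime}), and $\E m_t^2\le\delta$. Therefore
\begin{equation}
|a(t)|\le\sqrt{\gamma(t)}+\sqrt\delta\,\upsilon(t). \label{apoint}
\end{equation}
It follows that $\|a\|\le\sqrt\delta\,(1+U)$, and (\ref{delta1}) gives
\begin{equation}
\sqrt\delta\le2|\eps|\,\|\beta'\|\,(1+U). \label{delta2}
\end{equation}
To bound $U$, note that $T\theta^2$ is $\F_0$-measurable. By (\ref{adj}),
\[
\E\|q\|^2\le\E(C-T\theta^2)^2\le T\int_0^T\E\big[m_t^2(m_t-2\theta)^2\big]dt\le9T^2\sqrt{\delta\,\E\theta^6}.
\]
The last step uses the Cauchy--Schwarz inequality together with $\E[m_t^2(m_t-2\theta)^4]\le81\,\E\theta^6$, which follows from the H\"older and Jensen inequalities. Hence (\ref{uscalar}) gives
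\begin{equation}
U\le|\eps|\sqrt\kappa\,\|\beta\|+\tfrac32\,T\big(\delta\,\E\theta^6\big)^{1/4}. \label{Ubound}
\end{equation}
Let $K$ denote constants depending only on $T,\kappa,\beta,\E\theta^6$. Since $\delta\le\E\theta^2$, (\ref{Ubound}) gives $U\le K$. Using (\ref{delta2}) and then (\ref{Ubound}) once more, we find
\begin{equation}
\sqrt\delta\le K|\eps|,\qquad U\le K|\eps|^{1/2}. \label{small}
\end{equation}

{\it Step 3: A Riccati inequality.} By (B3) and (B4), we can fix $t_0\in(0,T-1/\kappa)$ such that $\beta_0\tri\min_{[t_0,T]}|\beta|>0$. On $[t_0,T]$ the function $g\tri F/b^2$ is absolutely continuous, and $g=a/b$ almost everywhere. By (\ref{Fode}) and Step~1,
\[
g'=-\gamma/b^2\le0,\qquad g(T)=\kappa .
\]
Thus $g\ge\kappa$ and $(1/g)'=\gamma/(bg)^2$. Dividing (\ref{apoint}) by $|a|=|b|g$, we obtain
\[
1\le\sqrt{(1/g)'(t)}+\frac{\sqrt\delta\,\upsilon(t)}{\kappa\beta_0|\eps|}\qquad\mbox{for almost every }t\in[t_0,T].
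\]
Take norms in $L^2[t_0,T]$. Since $\int_{t_0}^T(1/g)'dt\le1/g(T)=1/\kappa$, this yields
\begin{equation}
\sqrt{T-t_0}\le\frac1{\sqrt\kappa}+\frac{\sqrt\delta\,U}{\kappa\beta_0|\eps|}. \label{final}
\end{equation}
By (\ref{small}), the last term is at most $K|\eps|^{1/2}$. As $T-t_0>1/\kappa$, inequality (\ref{final}) is false for small $|\eps|$. This proves the first assertion. The second follows from Lemma~\ref{l-nec}.
\end{proof}

The mediator of Remark~\ref{r-rand} changes neither (B2) nor $\kappa$. Hence the same $\eps_0$ excludes all randomized and correlated equilibria.

\begin{corollary}[A Time-Invariant LQG Team]\label{c-explicit}
For $0<\eps\le10^{-6}$, the team (\ref{ex1}), (\ref{ex2}) has no extremal and no PbP optimal strategy, with or without a mediator.
\end{corollary}

\begin{proof}
Here $\kappa=1$, $T=4$, $\beta(t)=t$ and $\E\theta^6=15$. Inequalities (\ref{delta2}) and (\ref{Ubound}) give
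\[
\sqrt\delta\le4\eps(1+U),\qquad U\le5\eps+12\,\delta^{1/4}.
\]
Starting from $\delta\le1$, we obtain in turn $U\le13$, $\sqrt\delta\le56\eps$, $U\le0.1$ and $\sqrt\delta\le4.4\eps$. With $t_0=\beta_0=1$, inequality (\ref{final}) becomes $\sqrt3\le1.44$, which is false.
\end{proof}

\subsection{Consequences for Noisy Information Structures}

We now return to the form of the problem used in \cite{CA}.

\begin{corollary}[LQG Teams with Noisy Observations]\label{c-noisy}
Consider (\ref{n-obs}), (\ref{n-cost}) with $\theta\sim N(0,1)$ and actions in $\R$.
\begin{description}
\item[(1)] If $\lambda=1$, $T>2$ and $b(t)=\eps t$ with $\eps\ne0$ sufficiently small, there is no PbP optimal strategy.
\item[(2)] If $\lambda^2=T\ge2$ and $b=0$, then $u=v=0$ is the only PbP optimal strategy. Its pay-off is $T$, whereas $\inf J\le2\sqrt T$.
\end{description}
\end{corollary}

\begin{proof}
In Lemma~\ref{l-embed}, $Z^2$ is independent of $\theta$ and $\kappa=\lambda^2/(1+\lambda^2)$. Statement (1) follows from Theorem~\ref{t-none}.

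In (2), the zero strategies are best responses to each other, and uniqueness follows from Theorem~\ref{t-silence}. To bound the infimum, let $u_t=\sqrt{e/\eta}\,\hat\theta\,1_{[0,\eta]}(t)$ with $e\ge0$, and let $v$ be the conditional mean. As $\eta\downarrow0$, the pay-off tends to
\[
\kappa e+T(1-\kappa)+\frac{T}{1/\kappa+e}.
\]
We have $\kappa T>1$ and $T(1-\kappa)<1$. For $e=\sqrt{T/\kappa}-1/\kappa$ the limit equals $2\sqrt{\kappa T}-1+T(1-\kappa)\le2\sqrt T$.
\end{proof}

In both parts the dynamics and observations are linear and the running cost is convex. The convexity conditions (C6), (C7) and (C9) of \cite{CA} therefore hold for all values of the adjoint variables.

\begin{remark}[Sufficiency with Compact Action Spaces]
The sufficiency statement of \cite[Theorem~5]{CA} fails within its own hypotheses too, by the classical babbling argument. In (\ref{n-obs}), (\ref{n-cost}), take $\theta=\pm1$ with equal probabilities, $b=0$, $\lambda^2=2\log T$, and both action spaces equal to $[-1,1]$. Modify the sensor function outside $[-1,1]$ so that it is smooth, bounded and has a bounded derivative.

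For $u=v=0$ the realized cost is the constant $T$, so $q=0$. The Hamiltonian then equals the convex running cost, and each member minimizes its conditional expectation.

Now let the transmitter send $\operatorname{sgn}y^1(0)$ during $[0,L]$, where $L=2\log T$. Let the receiver play $0$ until time $L$, and $\operatorname{sgn}(y^2(L)-y^2(0))$ afterwards. Each of the two detections errs with probability at most $1/(2T)$. The pay-off is therefore at most $4\log T+4$, which is less than $T$ for $T\ge15$.

Corollary~\ref{c-noisy}(2) adds that, with unconstrained actions, selecting the best PbP optimal strategy does not help.
\end{remark}

\section{Conditions Which Restore Existence}
\label{s-exist}

In this section, we show that the main hypotheses of Theorems~\ref{t-silence} and~\ref{t-none} cannot be dropped.

\begin{theorem}[Existence]\label{t-exist}
Let $N=2$, $n=k=d=1$, $H=1$ and $Z^1=\theta$, and let $Z^2$ be constant.
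\begin{description}
\item[(1)] Let $\theta=\pm1$ with equal probabilities, $r=1$ and $\A^1=[-M,M]$. Then a team optimal strategy exists for all $M<\infty$, $T$ and $b$.
\end{description}
In the remaining statements, $\theta\sim N(0,\kappa)$ with $\kappa>0$, and $\A^1=\R$.
\begin{description}
\item[(2)] Let $r=1$, and restrict $u$ to be constant on the cells of a finite partition of $[0,T]$ into intervals. Then a linear PbP optimal strategy exists for all $T$ and $b$.
\item[(3)] Let $r=1$. If $\kappa T\le1$ or $b(0)\ne0$, then a linear PbP optimal strategy exists.
\item[(4)] Let $b=0$. For every $T$ there is a decreasing $r$ for which a linear PbP optimal strategy other than silence exists.
\end{description}
\end{theorem}

\begin{proof}
{\bf (1)} Every strategy has the form $u_t=\alpha(t)\theta+\alpha_0(t)$ with $|\alpha|\le M$. The least error at time $t$ is $\psi(\int_0^t\alpha^2ds)$, where $\psi(s)$ is the minimum mean square error of $\theta$ given $\sqrt s\,\theta$ plus standard normal noise. The function $\psi$ is continuous. With $e\tri\alpha^2$,
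\[
J\ge\int_0^T\Big\{e(t)-2|b(t)|\sqrt{e(t)}+b(t)^2+\psi\Big(\int_0^te\,ds\Big)\Big\}dt .
\]
Equality holds if $\alpha_0=0$, $\alpha b\ge0$ and $v=m$. The first three terms are convex and continuous in $e$, and the last is weakly continuous. Hence the right side attains its minimum on the weakly compact set $\{0\le e\le M^2\}\subset L^2[0,T]$.

For the other parts, let $u_t=\alpha(t)\theta$. The receiver's best response is the Kalman--Bucy filter
\begin{equation}
v_t=p(t)\int_0^t\alpha\,dy,\qquad p(t)\tri\Big(\frac1\kappa+\int_0^t\alpha^2ds\Big)^{-1}, \label{kalman}
\end{equation}
whose error is $p(t)$. Against this receiver, and given $\theta$, the transmitter minimizes the strictly convex quadratic functional
\begin{equation}
w\longmapsto\int_0^T\Big\{r(t)\big(w_t-b(t)\theta\big)^2+\Big(\theta-p(t)\int_0^t\alpha w\,ds\Big)^2\Big\}dt. \label{quad}
\end{equation}
Its minimizer over any closed subspace is linear in $\theta$. Since $1-p(t)\int_0^t\alpha^2ds=p(t)/\kappa$, the gradient of (\ref{quad}) vanishes at $w=\alpha\theta$ if
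\begin{equation}
\alpha(t)\Big(r(t)-\frac1\kappa\int_t^Tp(\tau)^2d\tau\Big)=r(t)b(t). \label{lin}
\end{equation}
Thus (\ref{lin}) is sufficient for PbP optimality.

{\bf (2)} The function $I(\alpha)\tri\int_0^T\{\kappa(\alpha-b)^2+p\}dt$ is continuous and coercive on the finite-dimensional space of step functions. Let $\alpha$ be a minimizer, and pair it with (\ref{kalman}). The transmitter's best response has the form $\tilde\alpha\theta$, and its pay-off is at least $I(\tilde\alpha)\ge I(\alpha)$. So the pair is PbP optimal.

{\bf (3)} If $b=0$, the silent strategy will do, so assume otherwise. For $h_0\in(0,1]$, solve
\[
h'=p^2/\kappa,\qquad p'=-p^2b^2/h^2,\qquad h(0)=h_0,\quad p(0)=\kappa .
\]
We have $0<p\le\kappa$ and $h_0\le h(t)\le h_0+\kappa t$. The solution therefore exists on $[0,T]$, and it depends continuously on $h_0$. If $h(T)=1$, then $\alpha=b/h$ satisfies (\ref{lin}).

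For $h_0=1$ we have $h(T)>1$. On the other hand,
\[
\limsup_{h_0\downarrow0}h(T)\le\frac1\kappa\int_0^T\bar p(t)^2dt,\qquad
\bar p(t)\tri\Big(\frac1\kappa+\int_0^t\frac{b(s)^2}{\kappa^2s^2}ds\Big)^{-1}.
\]
This bound is $0$ if $b(0)\ne0$, and it is always strictly less than $\kappa T$. Under either hypothesis it is less than $1$. The intermediate value theorem gives the required $h_0$.

{\bf (4)} Take $\alpha=1_{[0,T/2]}$ and set $r(t)=\kappa^{-1}\int_t^Tp^2d\tau$ on $[0,T/2]$. Extend $r$ to a positive decreasing $C^1$ function on $[0,T]$. Then (\ref{lin}) holds.
\end{proof}

\begin{remark}
Consider the binary team of part (1) with $T>1$, $b(t)=\eps t$ and $\eps\ne0$ small. It has a team optimal strategy for every finite bound $M$. By Theorem~\ref{t-none}, each of its PbP optimal strategies reaches that bound on a set of positive measure, however large $M$ is. When the bound is removed, no PbP optimal strategy remains.
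\end{remark}

\section{Conclusions and Future Work}
\label{s-con}

In this paper we derived a balance law for teams in which initially informed transmitters signal without feedback over a white noise channel. With unconstrained actions, it produces LQG teams whose only PbP optimal strategy is arbitrarily far from the team infimum, and LQG teams which have none. The existence theory for discrete-time LQG teams therefore does not extend to continuous-time teams whose actions enter the observations directly, even at the level of PbP optimality. The following questions remain.

\begin{description}
\item[(F1)] Our nonexistence results need an unbounded action space. They do not decide whether a team with compact action spaces and a jointly convex Hamiltonian can lack PbP optimal strategies.

\item[(F2)] Identity (\ref{twotime}) uses the fact that the transmitters know their future actions. Accordingly, unsolvability of the Hamiltonian system is proved only when their information does not grow after time $0$. For the growing filtration of (\ref{n-obs}), we have proved only that PbP optimal strategies do not exist. Channel feedback and delayed sharing are not covered.

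\item[(F3)] For Gaussian messages and small $\eps$, Theorems~\ref{t-none} and~\ref{t-exist} locate the critical horizon at $\kappa T=1$. The exact set of pairs $(\eps,T)$ for which a possibly nonlinear PbP optimal strategy exists is not known.
\end{description}

\end{document}
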